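# Local Jumps on Trees: A Sharp Threshold for Identical Agents and NP-Completeness with Four Utility Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network allocation game, agents occupy distinct vertices of a graph, and each agent's utility depends only on how many neighbors she has. An allocation is 1-jump stable if nobody gains by moving to an adjacent empty vertex. Deligkas, Eiben, Schierreich, and Voudouris proved that such an allocation exists on every tree when utilities are binary, and asked about other utilities.

For identical agents, we determine exactly how many utility values this guarantee tolerates. With at most three values, a stable allocation exists on every tree. With four, it can fail to exist for five agents on eight vertices. For non-identical agents, we prove that deciding existence is NP-complete, even on trees of height three with utilities in {0,1,2,3}. On trees with $\tau$ distinct utility functions, the problem is solvable in time $|V|^{O(\tau)}$, and the order of this exponent is optimal under the Exponential Time Hypothesis. The case of non-identical agents with three values remains open.

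## 1 Introduction

Suppose that the offices of your department lie along branching corridors, and that the seating plan has just been announced. Nobody is willing to carry a bookcase across the building. Anyone will move next door, however, if that room is free and offers a more agreeable number of neighbors. Can the plan be drawn up so that everybody stays put?

This is the question of *1-jump stability* in the network allocation games of Deligkas, Eiben, Schierreich, and Voudouris [4]. On graphs with cycles, the answer can be negative even for three identical agents with binary utilities [4, Theorem 6]. On trees, a greedy procedure that works upwards from the leaves always succeeds for binary utilities [4, Theorem 8].

That procedure relies on an agent being either fully satisfied or not satisfied at all. With intermediate values, an agent may accept one position and still leave it for a better one, and her departure may unsettle her neighbors. The authors of [4] leave open both the classification on trees and the complexity of 1-jump stability, the latter even on general graphs. We therefore ask:

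> *How rich can preferences become before trees stop guaranteeing local stability, and how hard is the problem beyond that point?*

### 1.1 Our Contribution

We measure the richness of a utility function by the number of values it takes. The table summarizes the resulting picture on trees.

| Utility values | Identical agents | Arbitrary agents |
|---|---|---|
| at most 2 | always exists [4] | always exists [4] |
| 3 | always exists (Theorem 2) | open |
| 4 or more | may not exist (Theorem 1); decidable in polynomial time (Theorem 4) | NP-complete (Theorem 3) |

We start with identical agents. We construct a tree on eight vertices on which five agents with a common four-valued utility have no 1-jump stable allocation (Theorem 1). We then prove that there is no such example with three values (Theorem 2). Our example has diameter three and maximum degree four, and for identical agents on trees neither number can be reduced (Observation 1 and Corollary 1).

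We next allow agents to differ. Deciding existence becomes NP-complete on trees of height three, even if all utilities lie in {0,1,2,3} and each differs from one common function in at most one argument (Theorem 3). In particular, this answers the complexity question of [4] for unrestricted utilities. Finally, we show that the best possible exponent of the running time on trees is linear in the number of distinct utility functions, assuming the Exponential Time Hypothesis (Theorem 4).

### 1.2 Related Work

The closest work is [4]. Besides the results mentioned above, it proves existence on all graphs when the utilities are all monotone in the same direction. It also proves NP-completeness when agents may jump to distance two. That reduction uses a topology of diameter two, where the distance restriction has no effect. The proof of our Theorem 2 builds on the leaves-first approach of [4], in which a tree is filled greedily up to some point and then completed from the top.

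Trees are also well studied in *Schelling games*, where utilities depend on the types of one's neighbors. Elkind et al. [5] show that jump equilibria need not exist on trees, and give a dynamic program for trees and a fixed number of types. The algorithmic half of our Theorem 4 follows the same standard approach. Kreisel et al. [8] prove NP-completeness on general graphs, and Friedrich et al. [6] show non-existence on paths for single-peaked utilities. For variety-seeking agents, trees do guarantee an equilibrium [9]. In *distance preservation games*, jump stability can fail on a path [3]. All these results allow jumps of any length.

Deviations restricted to adjacent positions have been studied for *swaps*, both in Schelling games [2] and in seat arrangement [1]. A swap leaves the set of occupied vertices unchanged, whereas choosing that set is the main difficulty here.

## 2 The Model

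We write $[a,b]$ for the set of integers from $a$ to $b$, which is empty if $a>b$. A *network allocation game* consists of a graph $G=(V,E)$, called the *topology*, and $n\le |V|$ agents. Agent $i$ has a utility function $u_i\colon[0,n-1]\to\mathbb R_{\ge0}$. An *allocation* places the agents on distinct vertices. We write $n_v$ for the number of occupied neighbors of a vertex $v$. If agent $i$ is on $v$, her utility is $u_i(n_v)$.

If she jumps to an adjacent empty vertex $w$, she has $n_w-1$ neighbors afterwards, because $v$ becomes empty. We say that $w$ *offers* her $u_i(n_w-1)$. An allocation is *1-jump stable*, or simply *stable*, if

$$u_i(n_v)\ge u_i(n_w-1)\tag{1}$$

whenever agent $i$ is on $v$ and $w$ is an empty neighbor of $v$.

Agents with the same utility function have the same *type*, and the agents are *identical* if there is only one type. A utility function is *$k$-valued* if it takes at most $k$ values. Condition (1) depends only on the order of these values, so we may take them to lie in $[0,k-1]$.

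## 3 Identical Agents

We begin with an example showing that the absence of cycles does not guarantee stability.

**Theorem 1.** *There is a game without a 1-jump stable allocation in which the topology is a tree on eight vertices and there are five identical agents with a four-valued utility function.*

*Proof.* Take two adjacent vertices $v$ and $w$, and attach three leaves to each. The utility function is

$$u(0)=2,\qquad u(1)=1,\qquad u(2)=3,\qquad u(3)=u(4)=0.$$

Consider any allocation, and let $a$ and $b$ be the numbers of occupied leaves at $v$ and $w$.

*Neither $v$ nor $w$ is occupied.* Then $a+b=5$, so we may assume $a=3$. An agent on a leaf of $v$ has utility $u(0)=2$ and obtains $u(2)=3$ by jumping to $v$.

*Both are occupied.* Then $a+b=3$, so we may assume $a\in\{0,2\}$. The agent on $v$ has one or three neighbors, and hence utility at most 1. She obtains 2 by jumping to an empty leaf.

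*Exactly one is occupied.* Say it is $v$. Then $a+b=4$, and there are three possibilities.

- If $a=1$, the agent on $v$ improves from 1 to 2 by jumping to an empty leaf.
- If $a=2$, then $n_w=3$. An agent on a leaf of $w$ improves from 2 to 3 by jumping to $w$.
- If $a=3$, the agent on $v$ improves from $u(3)=0$ to $u(1)=1$ by jumping to $w$.

Thus no allocation is stable. ∎

Trees of smaller diameter are stars, and they admit no such example.

**Observation 1.** *On a star, a 1-jump stable allocation exists for arbitrary agents.*

Indeed, assume $n<|V|$, as otherwise nobody can move. If some agent $i$ has $u_i(n-1)\ge u_i(0)$, put her on the center and the others on leaves. Otherwise, put everybody on leaves.

### 3.1 Three Utility Values

We now show that the four values in Theorem 1 are necessary.

**Theorem 2.** *If the topology is a tree and the agents are identical with a three-valued utility function, then a 1-jump stable allocation exists and can be found in polynomial time.*

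The idea is to find a threshold for every subtree. Up to the threshold, the subtree can hold any number of agents below an empty parent. Above the threshold, it can hold any number below an occupied parent. Some extra information about sizes near the threshold allows us to pass from the children of a vertex to the vertex itself.

Let $u$ take values in $\{0,1,2\}$, and extend it to all nonnegative integers by setting $u(x)=u(n-1)$ for $x\ge n$. Assume $|V|\ge2$ and root the tree at a leaf $\rho$. For $v\ne\rho$, let $T_v$ consist of $v$ and its descendants.

A *configuration at $v$* specifies which vertices of $T_v$ are occupied and whether the parent of $v$ is occupied. Its *size* is the number of occupied vertices in $T_v$. It is *internally stable* if no agent in $T_v$ has an improving jump within $T_v$.

The *value* of a configuration is $u(c)$, where $c$ is the number of occupied children of $v$. If $v$ is occupied and its parent is empty, this is the utility of the agent on $v$. If $v$ is empty and its parent is occupied, it is what $v$ offers to the agent on the parent.

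We collect the sizes of internally stable configurations in the following sets, where $\lambda\in\{0,1,2\}$.

| Set of sizes | Parent of $v$ | Vertex $v$ | Value |
|---|---|---|---|
| $\mathsf{EE}(v)$ | empty | empty | any |
| $\mathsf{EO}_\lambda(v)$ | empty | occupied | at least $\lambda$ |
| $\mathsf{OE}_\lambda(v)$ | occupied | empty | at most $\lambda$ |
| $\mathsf{OO}(v)$ | occupied | occupied | any |

We omit the vertex when it is clear. Note that $\mathsf{EO}_2\subseteq\mathsf{EO}_1\subseteq\mathsf{EO}_0$ and $\mathsf{OE}_0\subseteq\mathsf{OE}_1\subseteq\mathsf{OE}_2$. Put

$$\mathsf{Lo}=\mathsf{EE}\cup\mathsf{EO}_2,\qquad \mathsf{Hi}=\mathsf{OO}\cup\mathsf{OE}_0 .$$

In the corresponding configurations, no jump along the edge between $v$ and its parent is improving, whatever happens elsewhere. An integer $z\ge0$ is a *threshold* of $v$ if

$$[0,z]\subseteq\mathsf{Lo}(v)\qquad\text{and}\qquad[z+1,|T_v|]\subseteq\mathsf{Hi}(v).$$

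The first lemma describes how configurations at the children combine.

**Lemma 1.** *Assign a size $k_x$ to each child $x$ of $v$, and let $k$ be the total. Let $J$ be a set of $c$ children.*

*(a) Suppose $k_x\in\mathsf{OO}(x)$ for $x\in J$ and $k_x\in\mathsf{OE}_\lambda(x)$ for $x\notin J$. If $u(c)\ge\lambda$, then $k+1\in\mathsf{EO}_{u(c)}(v)$. If $u(c+1)\ge\lambda$, then $k+1\in\mathsf{OO}(v)$.*

*(b) Suppose $k_x\in\mathsf{EO}_\lambda(x)$ for $x\in J$ and $k_x\in\mathsf{EE}(x)$ for $x\notin J$. If $c=0$ or $u(c-1)\le\lambda$, then $k\in\mathsf{EE}(v)$. If $u(c)\le\lambda$, then $k\in\mathsf{OE}_{u(c)}(v)$.*

*(c) If $k_x\in\mathsf{Hi}(x)$ for all $x$, then $k+1\in\mathsf{OO}(v)\cap\mathsf{EO}_0(v)$. If $k_x\in\mathsf{Lo}(x)$ for all $x$, then $k\in\mathsf{EE}(v)\cap\mathsf{OE}_2(v)$.*

*Proof.* Combine the children's configurations, occupying $v$ in (a) and leaving it empty in (b). Only the edges from $v$ to its children need checking.

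In (a), every empty child offers at most $\lambda$. The agent on $v$ has utility $u(c)$ if the parent is empty and $u(c+1)$ otherwise.

In (b), every agent on a child has utility at least $\lambda$. The vertex $v$ offers her $u(c-1)$ if the parent is empty and $u(c)$ otherwise.

Part (c) follows from (a) with $\lambda=0$ and from (b) with $\lambda=2$. ∎

We construct thresholds by induction on $|T_v|$. The inductive step also covers vertices without children. In that step, each child $x$ has a fixed threshold $z_x$ of a fixed kind, and we write $\beta=\sum_xz_x$. A child receives size $z_x$ unless we say otherwise. To *raise* or *lower* it means to give it size $z_x+1$ or $z_x-1$.

Lemma 1(c) gives

$$[0,\beta]\subseteq\mathsf{EE}(v)\cap\mathsf{OE}_2(v).\tag{2}$$

If $r$ designated children satisfy $z_x<|T_x|$ and all others satisfy $z_x\in\mathsf{Hi}(x)$, it also gives

$$[\beta+r+1,|T_v|]\subseteq\mathsf{OO}(v)\cap\mathsf{EO}_0(v).\tag{3}$$

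The induction takes two forms, depending on whether an agent's first neighbor takes her from the best value to the worst.

**Lemma 2.** *Suppose $(u(0),u(1))\neq(2,0)$. Then every $v\ne\rho$ has a threshold $z$ of one of the following kinds.*

- *Kind I:* $z\in\mathsf{EE}\cap\mathsf{OE}_1\cap\mathsf{Hi}$.
- *Kind M:* $z\in\mathsf{EE}\cap\mathsf{OE}_1$ *and* $z+1\in\mathsf{OO}\cap\mathsf{EO}_1$.
- *Kind H:* $z\in\mathsf{OO}\cap\mathsf{EO}_2$ *and* $z-1\in\mathsf{OE}_2$.
- *Kind W:* $z\in\mathsf{EE}\cap\mathsf{OE}_2\cap\mathsf{OO}$ *and* $z+1\in\mathsf{EO}_2$.

Informally, a child of kind I is idle, and children of kinds M and H act as leaves of middle and high value. A child of kind W is a wildcard: below an occupied parent, it can be either empty or occupied at the same size.

*Proof.* Let $v$ have $a$ children of kind H and $r$ children of kind M. Then (3) holds with this $r$. Unless stated otherwise, $J$ consists of the children of kind H and the raised children.

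*Case 1: no child is of kind W.* Fix $j\in[1,r]$. If $u(a+j)\ge1$, raise $j-1$ children of kind M. Lemma 1(a) with $\lambda=1$ gives $\beta+j\in\mathsf{OO}$. If $u(a+j)=0$, raise $j$ of them. Lemma 1(b) with $\lambda=1$ gives $\beta+j\in\mathsf{OE}_0$.

Together with (2) and (3), this shows that $\beta$ is a threshold. So is $\beta+1$, provided that it lies in $\mathsf{Lo}$.

Lemma 1(b) with $\lambda=2$ gives $\beta\in\mathsf{EE}\cap\mathsf{OE}_{u(a)}$. If $u(a)=0$, then $\beta$ is of kind I. Assume therefore that $u(a)\ge1$. Lemma 1(a) with $\lambda=1$ then gives $\beta+1\in\mathsf{EO}_{u(a)}$.

If $\beta+1\in\mathsf{OO}$, we are done: $\beta$ is of kind M when $u(a)=1$, and $\beta+1$ is of kind H when $u(a)=2$. Otherwise, by (3) and the argument for $j=1$, we have $r\ge1$, $u(a+1)=0$, and $\beta+1\in\mathsf{OE}_0$. Two possibilities remain.

- If $u(a)=1$, raise one child of kind M. Lemma 1(b) with $\lambda=1$ gives $\beta+1\in\mathsf{EE}$. Hence $\beta+1$ is of kind I.
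- If $u(a)=2$, then $a\ge1$, because $(u(0),u(1))\ne(2,0)$. Lower one child of kind H and remove it from $J$. Lemma 1(a) with $\lambda=2$ and $c=a-1$ gives $\beta\in\mathsf{OO}$. Hence $\beta$ is of kind W.

*Case 2: some child $y$ is of kind W.* For $j\in[0,r]$, raise $j$ children of kind M. Lemma 1(a) with $\lambda=2$ gives

$$u(a+j)=2\ \Longrightarrow\ \beta+j+1\in\mathsf{EO}_2,\tag{4}$$

$$u(a+j+1)=2\ \Longrightarrow\ \beta+j+1\in\mathsf{OO}\cap\mathsf{EO}_2.\tag{5}$$

For membership in $\mathsf{EO}_2$ in (5), we add $y$ to $J$ without changing its size. For $j\ge1$, Lemma 1(b) with $\lambda=1$ gives

$$u(a+j-1)\le1\ \Longrightarrow\ \beta+j\in\mathsf{EE},\qquad\quad u(a+j)\le1\ \Longrightarrow\ \beta+j\in\mathsf{OE}_1.\tag{6}$$

By (2), (4), and (6), we have $[0,\beta+r]\subseteq\mathsf{Lo}$.

Suppose first that $u(a+r)\le1$ and $u(a+r+1)\le1$. Raise $y$ and all children of kind M. Lemma 1(b) with $\lambda=1$ gives $\beta+r+1\in\mathsf{EE}\cap\mathsf{OE}_1$. By (3), this is a threshold of kind I.

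Otherwise, let $j\in[0,r]$ be smallest such that $u(a+i)=2$ for all $i\in[j+1,r]$. By (3) and (5), we have $[\beta+j+1,|T_v|]\subseteq\mathsf{OO}$. At least one of $u(a+j)$ and $u(a+j+1)$ equals 2, so $\beta+j+1\in\mathsf{EO}_2$ by (4) or (5). Finally, $\beta+j\in\mathsf{OE}_2$. This follows from (2) if $j=0$, and otherwise from (6), since minimality gives $u(a+j)\le1$. Thus $\beta+j+1$ is a threshold of kind H. ∎

The assumption on $u$ was used only once, to find a child that can be lowered. When it fails, we have a different tool: an empty vertex with exactly two occupied neighbors attracts nobody.

**Lemma 3.** *Suppose $u(0)=2$ and $u(1)=0$. Then every $v\neq\rho$ has a threshold $z$ of one of the following kinds.*

- *Kind I:* $z\in\mathsf{EE}\cap\mathsf{OE}_1\cap\mathsf{Hi}$.
- *Kind M′:* $[0,z]\subseteq\mathsf{EE}\cap\mathsf{OE}_2$ *and* $z+1\in\mathsf{EO}_0$. *Moreover, some* $\kappa\in[1,z-1]$ *satisfies* $\kappa\in\mathsf{Hi}$ *and* $[\kappa+1,z]\subseteq\mathsf{OE}_1$.
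- *Kind H′:* $[0,z-1]\subseteq\mathsf{EE}\cap\mathsf{OE}_2$ *and* $z\in\mathsf{EO}_2\cap\mathsf{Hi}$. *Moreover,* $z\in\mathsf{OO}$ *or* $z\ge3$.

*Proof.* Let $v$ have $a$ children of kind H′ and $r$ children of kind M′, so that (3) holds with this $r$. Call a child $x$ of kind H′ *bad* if $z_x\notin\mathsf{OO}(x)$. A bad child has $z_x\ge3$.

We use two simple facts. First, $|T_x|\in\mathsf{OO}(x)$ for every $x$. Second, if $x$ has a child, then $1\in\mathsf{OE}_0(x)$: a single agent on that child has the best utility, and the configuration has value $u(1)=0$. The second fact applies to bad children and to children of kind M′.

For $i\in[0,a]$, lower $i$ children of kind H′ and let $J$ consist of the other $a-i$. Lemma 1(b) with $\lambda=2$ gives

$$\beta-i\in\mathsf{OE}_{u(a-i)}.\tag{7}$$

**Claim 1.** *We have $[\beta+1,|T_v|]\subseteq\mathsf{Hi}$. If $u(a)\ge1$, then also $\beta+1\in\mathsf{EO}_0$.*

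*Proof.* By (3), we may assume $r\ge1$ and consider only the sizes $\beta+j$ with $j\in[1,r]$. Choose a child $y$ of kind M′ that maximizes $\delta=z_y-\kappa_y$. Raise $j-1$ other children of kind M′, and let $J$ consist of these and the children of kind H′.

The sizes now total $\beta+j-1$, and $|J|=a+j-1$. Let $R$ be the number of additional agents needed to fill all subtrees $T_x$ with $x\in J$.

Suppose $R\ge\delta$. Raise all remaining children of kind M′, so that the total exceeds $\beta+j-1$. Then switch these children to size $\kappa_x$, one at a time. Each switch reduces the total by at most $\delta+1\le R+1$, and after all switches the total is below $\beta+j-1$. Stop as soon as the total is at most $\beta+j-1$. The shortfall is at most $R$, so we can make it up by increasing sizes in $J$. All sizes now lie in $\mathsf{Hi}$, and Lemma 1(c) gives $\beta+j\in\mathsf{OO}\cap\mathsf{EO}_0$.

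Suppose $R<\delta$. Fill the subtrees of the children in $J$, and give $y$ the size $z_y-R\in\mathsf{OE}_1(y)$. The total is unchanged. Lemma 1(a) with $\lambda=1$ gives $\beta+j\in\mathsf{OO}$ if $u(a+j)\ge1$. For $j=1$, it also gives $\beta+1\in\mathsf{EO}_0$ if $u(a)\ge1$.

If $u(a+j)=0$, return to the sizes from the first paragraph, raise $y$, and add it to $J$. Lemma 1(b) with $\lambda=0$ gives $\beta+j\in\mathsf{OE}_0$. ◀

**Claim 2.** *Let $i\in[0,a-1]$ satisfy $u(a-i)=2$. Then $\beta-i\in\mathsf{OO}$. If some child is bad, then also $\beta-i-1\in\mathsf{OO}$.*

*Proof.* Let $k=\beta-i-1$ for the first statement and $k=\beta-i-2$ for the second. Choose a set $P$ of $i+1$ children of kind H′ that contains as many bad children as possible. Let $J$ consist of the other $a-i-1$ children of kind H′.

By Lemma 1(a) with $\lambda=2$, it suffices to find sizes with total $k$ that lie in $\mathsf{OO}$ on $J$ and in $\mathsf{OE}_2$ elsewhere. By Lemma 1(c), sizes with total $k$ that all lie in $\mathsf{Hi}$ also suffice.

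If $P$ contains every bad child, lower all children in $P$. For the second statement, reduce the size of one bad child by one more. These sizes satisfy the first condition.

Otherwise, every child in $P$ is bad. Give size 1 to the children in $P$ and to those of kind M′, and give size $|T_x|$ to each $x\in J$.

- If the total is at most $k$, increase sizes one unit at a time, up to $z_x-1$ in $P$ and up to $z_x$ for kind M′. At these limits the total is at least $\beta-i-1\ge k$. So it reaches $k$, with the first condition satisfied.
- If the total exceeds $k$, decrease the sizes in $J$ one unit at a time, down to $z_x$. Since $z_x\ge3$ on $P$, at these limits the total is at most $\beta-2(i+1)\le k$. So it reaches $k$, with all sizes in $\mathsf{Hi}$. ◀

By (2) and Claim 1, $\beta$ is a threshold. We finish by distinguishing four cases.

*Suppose $u(a)=0$.* Then $\beta$ is of kind I by (2) and (7).

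*Suppose $u(a)=1$.* Then $a\ge2$. Let $i\ge1$ be smallest with $u(a-i)\ne1$. Since $u(1)=0$, we have $i\le a-1$. Put $\kappa=\beta-i$, which is positive because $\beta\ge a$. By (7), $[\kappa+1,\beta]\subseteq\mathsf{OE}_1$. Also $\kappa\in\mathsf{Hi}$, by (7) if $u(a-i)=0$ and by Claim 2 if $u(a-i)=2$. With (2) and Claim 1, this shows that $\beta$ is of kind M′.

*Suppose $u(a)=2$ and no child is bad.* Apply Lemma 1(a) with $\lambda=1$, letting $J$ consist of the children of kind H′. This gives $\beta+1\in\mathsf{EO}_2$. If $r=0$, then $\beta+1\in\mathsf{OO}$ by (3). If $r\ge1$, then $\beta+1\ge3$, since thresholds of kind M′ are at least 2. With (2) and Claim 1, this shows that $\beta+1$ is a threshold of kind H′.

*Suppose $u(a)=2$ and some child is bad.* Then $a\ge1$, and hence $a\ge2$. Let $i\in[1,a-1]$ be smallest with $u(a-i)\le1$. Claim 2, applied to $0,\dots,i-1$, gives $[\beta-i,\beta]\subseteq\mathsf{OO}$. Thus $\beta-i$ is a threshold, and it is of kind I by (2) and (7). ∎

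*Proof of Theorem 2.* If $u(0)=0$, occupy any connected set of $n$ vertices. Since $G$ is a tree, every empty vertex has at most one occupied neighbor, so every offer is 0.

Now assume $u(0)\ge1$. Let $v$ be the only child of $\rho$, and let $z$ be its threshold from Lemma 2 or Lemma 3. For every kind, $z\in\mathsf{Hi}\cup\mathsf{OE}_1$.

If $n\le z$, then $n\in\mathsf{Lo}$, and we leave $\rho$ empty. Otherwise $n-1\in\mathsf{Hi}\cup\mathsf{OE}_1$, and we occupy $\rho$. In that case either $v$ is occupied, or it offers at most $1\le u(0)$ to the agent on $\rho$. So the allocation is stable.

The running time follows from the algorithm of Theorem 4 with one type. ∎

On a tree of maximum degree three, condition (1) involves only $u(0)$, $u(1)$, and $u(2)$. Hence the maximum degree in Theorem 1 is optimal too.

**Corollary 1.** *On a tree of maximum degree at most three, identical agents with an arbitrary utility function have a 1-jump stable allocation.*

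## 4 Non-Identical Agents

We now show that four values also suffice for computational hardness, even when the agents differ very little.

**Theorem 3.** *It is NP-complete to decide whether a game has a 1-jump stable allocation. This holds even if the topology is a tree of height three, all utilities lie in $\{0,1,2,3\}$, and every utility function differs from one common function in at most one argument.*

*Proof.* Membership in NP follows from (1). For hardness, we reduce from 3SAT through the following *packing problem*. We are given nonnegative integer vectors $a_1,\dots,a_s,b$ of dimension $d$ and an integer $k\in[1,s]$. The question is whether some $k$ of the vectors $a_j$ have sum at most $b$ in every coordinate.

*From 3SAT to packing.* We use the textbook reduction to Subset Sum [10], with the digits divided into blocks. Consider a formula with $\nu$ variables and $\mu$ clauses, and put $\sigma=\nu+\mu$. We form strings with one position for each variable and each clause.

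- For each literal, take a string with 1 at its variable and at the clauses containing it, and 0 elsewhere.
- For each clause, take two strings with a single 1 at that clause, and two all-zero strings.

The target has 1 at every variable and 3 at every clause. The formula is satisfiable if and only if some $k=\nu+2\mu$ strings sum to the target. Indeed, the variable positions force a truth assignment, and a clause position can reach 3 exactly when the clause contains a true literal. The zero strings bring the number of chosen strings up to $k$.

For $q\in[1,\sigma]$, divide the positions into $q$ blocks of length at most $\lceil\sigma/q\rceil$, and read each block in base 6. Every position sums to at most 5 over all strings, so there are no carries. The strings become vectors $c_j\in[0,W]^q$, where $W=6^{\lceil\sigma/q\rceil}$, and the target becomes a vector $c^*$. Define

$$a_j=(c_j,\ W\mathbf 1-c_j),\qquad b=(c^*,\ kW\mathbf 1-c^*).$$

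Any $k$ of the $a_j$ have sum at most $b$ exactly when the corresponding $c_j$ sum to $c^*$. This gives an equivalent packing instance with $d=2q$. For the present theorem we take $q=\sigma$, so that $W=6$.

*The topology.* Consider a packing instance. Decreasing entries of $b$ if necessary, we may assume $b\le\sum_ja_j$. Put $D=d+3+\max_j\|a_j\|_1$.

The tree will have a root $w$ that must be empty in every stable allocation. Once it is empty, the gadget of each vector needs two empty vertices, unless we spend the special agents prescribed by that vector. In that case one empty vertex is enough.

The *gadget* of $a_j$ has a top vertex $r_j$ with exactly $D+1$ children. For each coordinate $e\in[1,d]$, exactly $a_j(e)$ of these children are *$e$-ports*, each with $e+1$ leaf children of its own. The remaining children of $r_j$ are leaves, and there is at least one of them.

Let $g$ be the total number of vertices in the gadgets, and put

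$$p=D+s+1,\qquad t=p+s+g,\qquad m=2(t+s+1),\qquad h=m+2s-k+1 .$$

The children of $w$ are the vertices $r_1,\dots,r_s$, another $p$ leaves, and $m$ *connectors* $x_1,\dots,x_m$. Each connector $x_i$ has a single child $y_i$, called a *hub*, and each hub has $h+t+1$ leaf children. The tree has height three, and its size is polynomial in $s+D$.

*The agents.* There are $|V|-h$ agents, so exactly $h$ vertices are empty. The common utility function is

$$u(x)=\begin{cases}3&\text{if }x=0,\\ 2&\text{if }x\ge t,\\ 1&\text{if }x\in\{1,D\},\\ 0&\text{otherwise.}\end{cases}$$

For each $e\in[1,d]$, there are $b(e)$ agents of type $e$. They have utility 1 instead of 0 at $x=e+1$, and agree with $u$ elsewhere. All remaining agents have utility function $u$. There are enough agents for this, since $\|b\|_1\le g\le|V|-h$.

*A packing gives a stable allocation.* Let $K$ be the index set of a solution. Leave empty the root, all hubs, all vertices $r_j$, and one leaf child of $r_j$ for each $j\notin K$. These are $1+m+s+(s-k)=h$ vertices. For $j\in K$, put agents of type $e$ on all $e$-ports of gadget $j$. This is possible because $K$ is a solution. Place the other agents arbitrarily on the remaining vertices.

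Every agent adjacent to an empty vertex is either on a port or has no neighbors. In the latter case she has the best utility. An agent on a port can jump only to $r_j$. If $j\in K$, she has utility 1 and is offered $u(D)=1$. If $j\notin K$, she would have $D-1$ neighbors after the jump. Since $D-1\ge d+2$, this gives utility 0 to every type. Hence the allocation is stable.

*A stable allocation gives a packing.* Fix a stable allocation. Every hub has at least $t+1$ occupied leaves. An occupied hub therefore gives utility 2, and an empty hub offers 2.

**Claim 3.** *The root $w$ is empty.*

*Proof.* Suppose it is occupied. We have $n_w\ge p+m+s-h=D+k>D$, so the agent on $w$ has utility at most 2. She cannot have a jump that leaves her without neighbors. Thus all leaf children of $w$ are occupied, and there is no $i$ for which both $x_i$ and $y_i$ are empty.

If a hub $y_i$ were empty, the agent on $x_i$ would have utility $u(1)=1$ and would jump to it. So all hubs are occupied. Their leaves are occupied too, because an empty leaf would offer 3.

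Every empty vertex is therefore a connector or lies in a gadget. At least $h-g>m-g>0$ connectors are empty, and fewer than $g$ are occupied. Hence $D<n_w<p+s+g=t$, and the agent on $w$ has utility 0, whatever her type. An empty connector offers her $u(1)=1$, a contradiction. ◀

**Claim 4.** *The root offers utility 2, and the gadgets contain at most $2s-k$ empty vertices.*

*Proof.* If $x_i$ is empty, then so is $y_i$, as otherwise the agent on $y_i$ would jump to $x_i$ and have no neighbors. Thus at most $(h-1)/2\le m/2+s$ connectors are empty. It follows that $n_w\ge m/2-s=t+1$, so $w$ offers 2.

If $x_i$ and $y_i$ were both occupied, the agent on $x_i$ would have utility 1 and would jump to $w$. The root, connectors, and hubs therefore account for at least $m+1$ empty vertices. At most $h-m-1=2s-k$ remain. ◀

Consider a gadget $j$ with at most one empty vertex. If $r_j$ were occupied, its agent would have $D$ or $D+1$ neighbors. Her utility would be at most 1, and she would jump to $w$. So $r_j$ is the only empty vertex of the gadget, and it offers $u(D)=1$. An agent on an $e$-port has $e+1$ neighbors, so she stays only if she has type $e$.

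In particular, every gadget has an empty vertex. By Claim 4, at least $k$ gadgets have exactly one. Each such gadget $j$ contains at least $a_j(e)$ agents of type $e$, for every $e$. Any $k$ of these gadgets therefore solve the packing instance.

For $q=\sigma$, both $s$ and $D$ are polynomial in the size of the formula, so the reduction runs in polynomial time. ∎

The reduction uses many types. Our last result shows that this is necessary and determines their effect on the running time. We use the following consequence of the sparsification lemma [7]: under the Exponential Time Hypothesis (ETH), there is an $\varepsilon>0$ such that 3SAT with $\nu$ variables and $\mu$ clauses cannot be solved in time $O(2^{\varepsilon(\nu+\mu)})$.

**Theorem 4.** *On trees with $\tau$ types of agents, one can decide whether a 1-jump stable allocation exists, and find one if so, in time $|V|^{O(\tau)}$ once the utility values are replaced by their ranks. Unless ETH fails, no algorithm decides existence in time $f(\tau)\cdot|V|^{o(\tau)}$ for any function $f$, even under the restrictions of Theorem 3.*

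*Proof.* Root the tree. A *label* of a vertex states whether it is empty, the type of its agent if it is not, and a claimed number of occupied neighbors. Condition (1) on an edge can be checked from the labels of its endpoints.

A *record* of $v$ consists of its label, its number of occupied children, and the number of agents of each type in its subtree. A record is *feasible* if it arises from a labeling of the subtree in which every edge satisfies (1) and every claim, except possibly that of $v$, is correct. There are at most $(\tau+1)(n+1)^{\tau+2}$ records per vertex.

We compute the feasible records of $v$ by fixing its label and adding its children one at a time. A feasible record of a child can be added if two conditions hold. The edge to $v$ must satisfy (1). The child's claim must equal its number of occupied children, plus one if $v$ is occupied. We then update the counts, discarding duplicates and records with more than $n$ agents.

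A stable allocation exists exactly when the root has a feasible record with a correct claim and the prescribed number of agents of each type. Backtracking recovers the allocation. The total time is $|V|^{O(\tau)}$.

For the lower bound, apply the reduction of Theorem 3 with a fixed number $q$ of blocks. It produces a game with at most $2q+1$ types and

$$|V|\le\big(\sigma q\,6^{\sigma/q+1}\big)^C$$

for an absolute constant $C$. The assumed algorithm would solve 3SAT in time $2^{\eta(q)\sigma}$ times a polynomial in $\sigma$ that depends on $q$, where $\eta(q)\to0$ as $q\to\infty$. Choosing $q$ with $\eta(q)<\varepsilon$ contradicts ETH. ∎

If the maximum degree is $\Delta$, only an agent's ranking of $[0,\Delta-1]$ matters in (1). There are at most $\Delta^\Delta$ such rankings. Theorem 4 therefore also gives a polynomial-time algorithm for arbitrary agents on trees of bounded degree.

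## 5 Conclusions

For identical agents, the guarantee of 1-jump stability on trees extends from two utility values to three and fails at four. With four values and non-identical agents, even deciding existence is NP-complete. These negative results are ordinal, so multiplicative approximation does not avoid them. After replacing $0,1,2,3$ by $1,K,K^2,K^3$ for any $K>1$, every improving jump multiplies the agent's utility by at least $K$.

One entry of our table remains open: non-identical agents with three-valued utilities. The proof of Theorem 2 moves agents freely between sibling subtrees, so it does not apply when they disagree. The reduction of Theorem 3, in turn, uses all four values. Our constructions are not single-peaked, and we do not address that restriction.
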